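\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\CTLs}{\ensuremath{CTL^*}}
\newcommand{\ECTLs}{\ensuremath{ECTL^*}}
\newcommand{\ACTLs}{\ensuremath{ACTL^*}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EX}{\mathbf{EX}\,}
\newcommand{\AX}{\mathbf{AX}\,}
\newcommand{\comb}{\operatorname{comb}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\pl}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
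\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\title{Deciding \CTLs{} Expressibility of Universal Temporal Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A property of the modal $\mu$-calculus carries over from every deadlock-preserving skeleton to its coloured Petri net exactly if it is \emph{universal}, that is, preserved by simulation.
We prove that it is decidable whether a universal $\mu$-calculus property can be expressed in \CTLs, and that an equivalent \CTLs{} formula can be computed if there is one.
Such a property is expressible if and only if it has counterexamples of bounded branching depth and does not count along paths.
The first condition alone characterizes expressibility in \ECTLs, the extension of \CTLs{} by $\omega$-regular path operators.
We decide it by means of a game on a finite graph.
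Both decision procedures extend to all $\mu$-calculus properties that are invariant under simulation equivalence.
These are exactly the Boolean combinations of the universal ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

The skeleton of a coloured Petri net is the place/transition net obtained by forgetting colours and guards.
Its state space can be far smaller than that of the coloured net.
Wallner and Wolf \cite{ww22} turned it into a verification method: if the skeleton preserves deadlocks, it simulates the coloured net, so every \ACTLs{} formula that holds in the skeleton holds in the coloured net.

The method is not tied to \ACTLs.
It works for every property that is preserved by simulation, and many such \emph{universal} properties are naturally written with fixpoints.
Some of them can be rewritten in \CTLs{} and then be checked by nested searches for paths.
Others cannot, and the shape of the formula is a poor guide.

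\begin{example}\label{ex:intro}
Let $a$ and $c$ be atomic propositions, for instance bounds on the number of tokens on two places.
The following three $\mu$-calculus formulas are universal:
\begin{align*}
\phi_1&=\mu z.\; a\lor \AX z\lor \AX\AX z,\\
\phi_2&=\mu z.\; a\lor \AX\AX z,\\
\phi_3&=\nu z.\; \neg a\land\big(\AX(c\to z)\lor \AX(\neg c\to z)\big).
\end{align*}
The first is equivalent to $\mathbf{AF}\,a$, although its recursion branches and takes double steps.
The second says that every path satisfies $a$ at some even position.
A single path suffices to refute it, but \CTLs{} cannot count modulo two.
A refutation of the third has to reach $a$ however the values of $c$ are prescribed step by step.
This may take a binary tree of any height, and we shall see that no universal \CTLs{} property needs such counterexamples.
\end{example}

We show that counting and unbounded branching are the only two obstacles, and that both can be detected.

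Our main result is that \emph{it is decidable whether a universal $\mu$-calculus formula is equivalent to a \CTLs{} formula} (Theorem~\ref{thm:main}).
The same holds for the extended logic \ECTLs.
The results apply more generally to every formula that is invariant under simulation equivalence, and this hypothesis is itself decidable (Theorem~\ref{thm:boolean}).
There is no restriction on the alternation of fixpoints, so liveness and fairness properties are included.
We make no claim about formulas that distinguish simulation-equivalent systems.
The formula we compute may use negation, so it need not belong to \ACTLs.
This is harmless for the skeleton method, whose soundness depends only on the meaning of a formula.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:basic} fixes the notation.
Section~\ref{sec:skeleton} identifies the properties transferred by deadlock-preserving skeletons with the universal ones.
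Section~\ref{sec:necessary} derives two necessary conditions for expressibility, and Section~\ref{sec:construct} proves that they are sufficient.
Section~\ref{sec:check} decides whether counterexamples have bounded depth.
Section~\ref{sec:ext} extends the procedure to Boolean combinations.

\section{Related work}\label{sec:related}

Deadlock-preserving skeletons were studied by Findlow \cite{findlow92} and used for model checking in \cite{ww22}.
Simulations preserve the fragment of the $\mu$-calculus that has only the modality $\mathbf{AX}$ and negates only propositions \cite{loiseaux95}.
The converse, up to equivalence, is the \L o\'s--Tarski theorem of D'Agostino and Hollenberg \cite{dh00}, from which we take the automata of Lemma~\ref{lem:automaton}.
Clarke, Jha, Lu and Veith \cite{cjlv02} constructed tree-like counterexamples for syntactically universal logics with $\omega$-regular operators.

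\CTLs{} has been characterized by monadic path logic \cite{mr99}, by tree automata \cite{bbmp24} and, on finite forests, by wreath products \cite{bsw12}.
These characterizations do not provide a membership test.
Thomas \cite{thomas89} proposed a non-counting criterion for deciding whether an \ECTLs{} formula can be written in \CTLs.
Our second condition follows that idea, but we do not use his result, and our input need not be in \ECTLs.
Membership tests are known for much weaker target logics, such as modal logic \cite{otto99} and the logics of $\mathbf{EF}$ and $\mathbf{EX}$ on finite trees \cite{bw06}.
They are also known for inputs of the form ``all paths belong to a given word language''.
For these, expressibility in \CTLs{} amounts to expressibility in $LTL$ \cite{cd89}, and other target logics are treated in \cite{boj08,bdmmp26}.
Such inputs are the case of depth zero below.
We know of no earlier procedure for all universal $\mu$-calculus properties.

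Boundedness problems over finite trees are decidable by the theory of cost functions \cite{cl10}.
For infinite trees, Blumensath, Otto and Weyer \cite{bow14} rely on a limitedness theorem announced by Colcombet and L\"oding.
We prove the instance we need directly.
The idea of replacing a numerical bound by an $\omega$-regular winning condition is due to Boja\'nczyk \cite{boj15}.
The saturation argument in Section~\ref{subsec:depth} is in the spirit of Rossman's proof of the equirank homomorphism preservation theorem \cite{rossman08}.

\section{Basic definitions}\label{sec:basic}

We fix a finite set $AP$ of atomic propositions and put $\Sigma=2^{AP}$.

\begin{definition}[Structure, Simulation]
A (Kripke) \emph{structure} $K=[V,v_0,\to,\lambda]$ has a set $V$ of states of any cardinality, an initial state $v_0$, an edge relation in which every state has a successor, and a labelling $\lambda:V\to\Sigma$.
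We write $K_v$ for $K$ with initial state $v$, and $\suc(K)=\{K_v\mid v_0\to v\}$.

A relation $\rho$ between the states of $K$ and $K'$ is a \emph{simulation} if, for all $(v,v')\in\rho$, the labels of $v$ and $v'$ are equal and every successor of $v$ is related to some successor of $v'$.
We write $K\preceq K'$, and say that $K'$ simulates $K$, if a simulation relates the initial states.
\end{definition}

\begin{definition}[Regular and Universal Properties]
A \emph{property} is a class of structures.
It is \emph{regular} if it is defined by a formula of the modal $\mu$-calculus.
We identify a formula with the property it defines.
A property $\phi$ is
\begin{itemize}
\item \emph{universal} if $K\preceq K'$ and $K'\models\phi$ imply $K\models\phi$,
\item \emph{existential} if its complement is universal,
\item \emph{invariant under simulation equivalence} if $K\preceq K'\preceq K$ implies that $K$ and $K'$ agree on $\phi$.
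\end{itemize}
\end{definition}

We use three groups of standard facts.
\begin{itemize}
\item[(F1)] Formulas of the $\mu$-calculus and alternating parity automata on structures can be effectively translated into each other.
They are invariant under bisimulation.
Satisfiability is decidable, and a satisfiable formula has a computable finite model.
All this also holds if states without successors are permitted \cite{gtw02}.
\item[(F2)] Alternating parity automata on infinite words can be effectively translated into B\"uchi automata \cite{gtw02}.
An $\omega$-regular language is $LTL$-definable iff it is first-order definable.
This is decidable, and an $LTL$ formula can then be computed \cite{dg08}.
An $\omega$-regular language $O$ has finitely many quotients $u^{-1}O=\{w\mid uw\in O\}$.
If $O$ is first-order definable, so are every quotient $O'$ and the set $\{u\mid u^{-1}O=O'\}$ of finite words.
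The reason is that the first-order theory of $uw$, up to a given quantifier rank, is determined by those of $u$ and $w$.
\item[(F3)] In a game on a finite graph with an $\omega$-regular winning condition, one of the two players has a winning strategy with finite memory.
The winner and such a strategy are computable \cite{bl69}.
\end{itemize}

It is convenient to treat a path formula as a single operator.

\begin{definition}[\ECTLs{} and \CTLs]
Formulas of \emph{extended} \CTLs, or \ECTLs, are built from atomic propositions by Boolean connectives and by the construct $\E\,O(\chi_1,\dots,\chi_k)$, where $O\subseteq(\{0,1\}^k)^\omega$ is $\omega$-regular.
A path \emph{spells} the word whose $i$-th letter lists the truth values of $\chi_1,\dots,\chi_k$ in its $i$-th state.
The formula $\E\,O(\chi_1,\dots,\chi_k)$ holds in a state if some infinite path from that state spells a word of $O$.
A formula is in \CTLs{} if all its operators $O$ are $LTL$-definable.
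Its \emph{nesting} is the maximal number of nested quantifiers $\E$.
\end{definition}

This is the usual \CTLs, with the maximal state subformulas of each path formula displayed as arguments.
Every \ECTLs{} formula defines a regular property \cite{dam94}.
By (F1), it makes no difference whether equivalence of formulas refers to all structures or only to the finite ones.

We continue with two ways of assembling structures.

\begin{definition}[Comb, Depth]
Let $w=(\sigma_0,Z_0)(\sigma_1,Z_1)\dots$, where $\sigma_i\in\Sigma$ and $Z_i$ is a possibly empty set of structures.
The structure $\comb(w)$ has a \emph{spine} $s_0\to s_1\to\cdots$ with initial state $s_0$.
The state $s_i$ has the label $\sigma_i$ and an additional edge to the initial state of a copy of each member of $Z_i$.

A structure has \emph{depth at most $r$}, for $r\geq0$, if one outgoing edge of every state can be declared its \emph{main edge} such that every path from the initial state uses at most $r$ other edges.
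These are called \emph{side edges}.
No structure has depth at most $-1$.
\end{definition}

Depth is a variant of the Strahler number.
A structure of depth zero is just a path.

\begin{lemma}[Combs]\label{lem:comb}
Let $w=(\sigma_i,Z_i)_{i\geq0}$.
\begin{itemize}
\item[a)] If all members of all $Z_i$ have depth at most $r-1$, then $\comb(w)$ has depth at most $r$.
Every structure of depth at most $r$ is bisimilar to a comb of this kind.
\item[b)] $\comb(w)\preceq K$ holds iff $K$ has a path $v_0v_1\dots$ from its initial state such that, for all $i$, $\lambda(v_i)=\sigma_i$ and every member of $Z_i$ is simulated by a member of $\suc(K_{v_i})$.
\end{itemize}
\end{lemma}

\begin{proof}
For a), declare the spine edges to be main edges.
Conversely, follow the main edges from the initial state, and let $Z_i$ consist of the structures entered by the side edges of the $i$-th state.
For b), follow a simulation along the spine.
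Conversely, add the pairs $(s_i,v_i)$ to the union of the given simulations.
\end{proof}

\begin{definition}[Context, Residual]
A \emph{context} $\Gamma$ is defined like a structure, except that some states are marked as \emph{open}, and these need not have successors.
For a nonempty set $Z$ of structures, $\Gamma\pl Z$ is obtained by adding the members of $Z$ to $\Gamma$, with an edge from every open state to the initial state of every member.
We write $\Gamma\pl K$ for $\Gamma\pl{\{K\}}$.

The \emph{residuals} of a property $L$ are $L$ itself and the properties $\{K\mid\Gamma\pl K\in L\}$.
We write $Y\sqsubseteq_L Z$ if $\Gamma\pl Y\in L$ implies $\Gamma\pl Z\in L$ for all contexts $\Gamma$.
\end{definition}

Contexts can be plugged into each other, so a residual of a residual of $L$ is a residual of $L$.

\begin{lemma}[Substitution]\label{lem:subst}
For a regular property $L$, one can compute regular properties $P_1,\dots,P_m$ such that the truth of $\Gamma\pl Z\in L$ depends only on $\Gamma$ and on which of the $P_i$ contain a member of $Z$.
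For finite nonempty sets $Y,Z$ of finite structures, it is decidable whether $Y\sqsubseteq_L Z$.
\end{lemma}

\begin{proof}
Take an alternating parity automaton for $L$.
Its transitions are positive Boolean combinations of requirements ``some successor is accepted from $q$'' and ``all successors are accepted from $q$''.
Let the $P_i$ be the properties ``accepted from $q$'' and their complements.
In an open state, the first requirement is true if some member of $Z$ is accepted from $q$, and the second is false if some member is not.
In all other cases, the requirement only concerns the successors inside $\Gamma$.
This gives an automaton that reads $\Gamma$, with ``open'' as an additional proposition, and accepts iff $\Gamma\pl Z\in L$.
It depends only on which $P_i$ meet $Z$.
The relation $Y\sqsubseteq_L Z$ is an inclusion between two such automata on the regular class of contexts, which is decidable by (F1).
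\end{proof}

\section{Skeletons and universal properties}\label{sec:skeleton}

We recall the setting of \cite{ww22}.
In a uniform coloured net $C$, each place has a finite set of colours, each arc carries a finite set of variables, and each transition has a guard.
A transition fires under an assignment of colours that satisfies its guard, and it consumes or produces one token for each variable on its arcs.
The \emph{skeleton} $S$ has the same places and transitions, black tokens and no guards.
Its arc weights are the numbers of variables.
It is \emph{deadlock-preserving} if every dead marking of $C$ remains dead when the colours are forgotten.
An \emph{interpretation} assigns to each atomic proposition a linear inequality over the numbers of tokens on the places, regardless of their colours.
A net is then viewed as a structure by taking its reachability graph and adding a loop at every deadlock.

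First, we observe that universality is decidable and can be tested on finite structures.
The construction is a standard one.

\begin{lemma}[Testing Universality]\label{lem:test}
A regular property $\phi$ fails to be universal iff there are a finite structure $M\models\phi$ and a set $G$ of its states such that $G$ contains the initial state, every state of $G$ has a successor in $G$, and the induced structure $M|G$ violates $\phi$.
This is decidable.
\end{lemma}

\begin{proof}
The condition is sufficient because $M|G\preceq M$.
Conversely, let $\rho$ witness $K\preceq K'$, where $K'\models\phi$ and $K\not\models\phi$.
Form $M$ by adding the pairs in $\rho$ to $K'$ as new states, with the pair of initial states as its initial state.
A pair $(v,v')$ has the label of $v$.
It has edges to all successors of $v'$ and to all $(u,u')\in\rho$ with $v\to u$ and $v'\to u'$.
Put $G=\rho$.
Then $M$ is bisimilar to $K'$, and $M|G$ is bisimilar to $K$.

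The existence of $M$ and $G$, finite or not, is the satisfiability of
$\phi\land g\land\mathbf{AG}(g\to\EX g)\land\neg\phi^g$.
Here $g$ is a new proposition, and $\phi^g$ restricts all modalities of $\phi$ to successors that satisfy $g$.
Now (F1) applies.
\end{proof}

\begin{theorem}[Properties Transferred by Skeletons]\label{thm:transfer}
A regular property $\phi$ is universal iff $S\models\phi$ implies $C\models\phi$ for every uniform coloured net $C$ with a deadlock-preserving skeleton $S$ and every interpretation.
\end{theorem}

\begin{proof}
Forgetting colours preserves the atomic propositions and maps steps of $C$ to steps of $S$.
If $S$ is deadlock-preserving, it also maps the added loops to added loops.
Hence $C\preceq S$, as observed in \cite{ww22}, and universal properties are transferred.

If $\phi$ is not universal, take $M$ and $G$ from Lemma~\ref{lem:test}.
Let $C$ have a place for each state of $M$, and for each edge a transition that moves one token along it.
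Every place has the colour $0$, and the places in $G$ also have the colour $1$.
The guards require that the token keeps its colour.
Initially there is a single token, of colour $1$, on the initial state.
Any token enables some transition, so only the empty marking is dead, and $S$ is deadlock-preserving.
Interpret $a\in AP$ by $\sum_{v:\,a\notin\lambda(v)}v\leq0$.
The structures of $S$ and $C$ are the reachable parts of $M$ and $M|G$.
Thus $S\models\phi$ and $C\not\models\phi$.
\end{proof}

\section{Two necessary conditions}\label{sec:necessary}

In Sections~\ref{sec:necessary} to~\ref{sec:check}, let $\phi$ be a universal regular property and let $L$ be the class of structures that \emph{violate} $\phi$.
Thus $K\in L$ and $K\preceq K'$ imply $K'\in L$.
Since \CTLs{} and \ECTLs{} are closed under negation, we may work with $L$ in place of $\phi$.

\subsection{Depth of counterexamples}\label{subsec:depth}

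\begin{definition}[Bounded Depth]
A \emph{counterexample} in $K$ is a structure $W\in L$ with $W\preceq K$.
The property $\phi$ has \emph{depth at most $r$} if every $K\in L$ has a counterexample of depth at most $r$.
It has \emph{bounded depth} if this holds for some $r$.
\end{definition}

For a formula of \ACTLs, counterexamples of bounded depth can be read off the syntax \cite{cjlv02}.
We need them for formulas in which quantifiers and negations alternate freely.
We therefore evaluate the formula in a saturated structure, where each successor is accompanied by everything it simulates.

\begin{theorem}[Nesting Bounds Depth]\label{thm:depth}
If the universal property $\phi$ is defined by an \ECTLs{} formula of nesting $d$, then it has depth at most $d$.
\end{theorem}

\begin{proof}
Let $\psi$ be a formula of nesting $d$ that defines $L$, and let $K\in L$.
Fix an infinite set that contains the states of $K$.
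Let $\cU$ be the system whose states are all structures with states from this set.
The combs built below are no larger than this set, so we regard them as states of $\cU$.
A state $M$ of $\cU$ carries the label of the initial state of $M$.
There is an edge $M\Rightarrow M'$ iff $M'$ is simulated by a member of $\suc(M)$.
Then
\begin{equation}\label{eq:sat}
M\preceq\cU_M\preceq M .
\end{equation}
The first simulation relates $v$ to $M_v$.
The second relates $M'$ to $v$ whenever $M'\preceq M_v$.

We prove the following claim by induction on $e$.
\begin{quote}
Every state $M$ of $\cU$ has a finite set $Z_e(M)$ of $\Rightarrow$-successors, all of depth at most $e-1$, with this property:
if $M'\preceq M$ and all members of $Z_e(M)$ are $\Rightarrow$-successors of $M'$, then $M$ and $M'$ agree in $\cU$ on all subformulas of $\psi$ of nesting at most $e$.
\end{quote}

\emph{Base:} Take $Z_0(M)=\emptyset$.
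If $M'\preceq M$, the two states have the same label.

\emph{Step:} Consider a subformula $\theta=\E\,O(\chi_1,\dots,\chi_k)$ of nesting $e+1$ that holds at $M$ in $\cU$.
Choose a path $M\Rightarrow M_1\Rightarrow M_2\Rightarrow\cdots$ that witnesses it.
For $i\geq1$, let $\sigma_i$ be the label of $M_i$, and put
\[
W_i=\comb\big((\sigma_i,Z_e(M_i))\,(\sigma_{i+1},Z_e(M_{i+1}))\dots\big).
\]
By Lemma~\ref{lem:comb} and \eqref{eq:sat}, $W_i$ has depth at most $e$, and $W_i\preceq\cU_{M_i}\preceq M_i$.
All members of $Z_e(M_i)$ are $\Rightarrow$-successors of $W_i$.
By the induction hypothesis, $W_i$ and $M_i$ agree on $\chi_1,\dots,\chi_k$.
Moreover, $W_i\Rightarrow W_{i+1}$ for all $i$, and $M\Rightarrow W_1$ because $W_1\preceq M_1$.
Let $Z_{e+1}(M)$ consist of $Z_e(M)$ and of one such $W_1$ for each $\theta$.

Now let $M'\preceq M$ have all members of $Z_{e+1}(M)$ as $\Rightarrow$-successors.
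Then $M'$ and $M$ agree up to nesting $e$.
If a subformula $\theta$ of the above form holds at $M$, the path $M'\Rightarrow W_1\Rightarrow W_2\Rightarrow\cdots$ spells the same word as the chosen witness, so $\theta$ holds at $M'$.
Conversely, every $\Rightarrow$-successor of $M'$ is one of $M$.
So a witness for $\theta$ at $M'$ remains a witness if its first state is replaced by $M$.
Boolean combinations are immediate, and the claim follows.

Finally, let $\sigma_0\sigma_1\dots$ be the labels of any path from the initial state of $K$, and put
\[
W=\comb\big((\sigma_0,Z_d(K))\,(\sigma_1,\emptyset)\,(\sigma_2,\emptyset)\dots\big).
\]
By Lemma~\ref{lem:comb}, $W$ has depth at most $d$ and $W\preceq K$.
From $K\in L$ and \eqref{eq:sat} we get $\cU_K\in L$.
The claim gives $\cU_W\in L$, and \eqref{eq:sat} gives $W\in L$.
\end{proof}

\begin{example}
Consider $\phi_3$ from Example~\ref{ex:intro}.
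Let $K$ be the complete binary tree of height $n$, with $c$ exactly at the left children, and with $a$ and a loop exactly at the leaves.
It violates $\phi_3$.
In a counterexample $W\preceq K$, no state reached in fewer than $n$ steps satisfies $a$.
If such a state violates $\phi_3$, it has two violating successors that differ in $c$, and one of them is reached by a side edge.
So $W$ has a path with $n$ side edges.
Hence $\phi_3$ is not even expressible in \ECTLs.
\end{example}

\subsection{Counting along paths}

\begin{definition}[Counter-free Property]
The property $\phi$ is \emph{counter-free} if, for every residual $R$ of $L$ and every finite set $\cK$ of structures, the language
$\{w\in(\Sigma\times2^{\cK})^\omega\mid\comb(w)\in R\}$
is $LTL$-definable.
\end{definition}

The formula $\phi_2$ of Example~\ref{ex:intro} has depth zero.
It is not counter-free, since ``$\neg a$ at all even positions'' is not $LTL$-definable \cite{wolper83}.

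The necessity of counter-freeness follows from a composition argument of the kind used in \cite{mr99}.
For an \ECTLs{} formula $\psi$, let $\cl(\psi)$ be the set of all formulas $\E\,(u^{-1}O)(\chi_1,\dots,\chi_k)$, where $\E\,O(\chi_1,\dots,\chi_k)$ is a subformula of $\psi$ and $u$ is a finite word.
By (F2), this set is finite, and it consists of \CTLs{} formulas if $\psi$ is in \CTLs.

\begin{lemma}[Composition]\label{lem:composition}
Let $\psi$ be an \ECTLs{} formula.
\begin{itemize}
\item[a)] The truth of $\psi$ in $\Gamma\pl Z$ depends only on $\Gamma$ and on which formulas of $\cl(\psi)$ hold in some member of $Z$.
\item[b)] If $\psi$ is in \CTLs{} and $\cK$ is finite, then $\{w\in(\Sigma\times2^{\cK})^\omega\mid\comb(w)\models\psi\}$ is $LTL$-definable.
\end{itemize}
Consequently, $\phi$ is counter-free if it is expressible in \CTLs.
\end{lemma}

\begin{proof}
A subformula $\E\,O(\bar\chi)$ holds in a state $v$ of $\Gamma$ iff one of two things happens.
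Either an infinite path from $v$ inside $\Gamma$ spells a word of $O$, or a finite path from $v$ to an open state spells a word $u$ such that some member of $Z$ satisfies $\E\,(u^{-1}O)(\bar\chi)$.
Part a) follows by induction on the subformulas.

For b), we construct by induction, for each subformula, a first-order formula with a free variable $x$ which holds in $w=(\sigma_i,Z_i)_i$ iff the subformula holds in the spine state $s_x$.
For $\E\,O(\bar\chi)$ it says the following.
Either $s_xs_{x+1}\dots$ spells a word of $O$, or there are $y\geq x$, a member $M$ of $Z_y$ and a quotient $O'$ of $O$ such that $M\models\E\,O'(\bar\chi)$ and $s_x\dots s_y$ spells a word $u$ with $u^{-1}O=O'$.
There are finitely many choices for $M$ and $O'$.
By (F2) and the induction hypothesis, the condition is first-order.

If $\psi$ is a \CTLs{} formula for $L$, then by a) every residual of $L$ is defined by $\psi$ or by a Boolean combination of formulas from $\cl(\psi)$.
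Now b) applies to that formula.
\end{proof}

\section{Constructing the formula}\label{sec:construct}

We now prove that the two conditions are sufficient.
The formula will describe a counterexample one level of depth at a time, and it will remember only a finite amount of information about each level.

\subsection{Types}

\begin{definition}[Existential Automaton, Type]
An \emph{existential automaton} $\cA=[Q,q_0,\Delta,\Omega]$ has a finite set $Q$ of states, an initial state $q_0$, transitions $\Delta\subseteq Q\times\Sigma\times(2^Q\setminus\{\emptyset\})$ and a parity condition $\Omega$ on $Q^\omega$.
A \emph{run} from $q$ on $K$ is a tree whose nodes are labelled by pairs from $V\times Q$, such that
\begin{itemize}
\item the root is labelled $(v_0,q)$,
\item for each node labelled $(v,p)$, there is a transition $(p,\lambda(v),D)$ such that the node has exactly one child for each $p'\in D$, labelled $(v',p')$ for some successor $v'$ of $v$,
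\item every branch satisfies $\Omega$.
\end{itemize}
The \emph{type} $\tp(K)$ is the set of states from which there is a run on $K$.
For a set $Z$ of structures, $\tp(Z)$ is the union of the types of its members.
\end{definition}

\begin{lemma}[Automaton for the Violations \cite{jw95,dh00}]\label{lem:automaton}
One can compute an existential automaton with $L=\{K\mid q_0\in\tp(K)\}$.
\end{lemma}

\begin{proof}
By \cite{jw95}, one can compute a $\mu$-automaton for $L$.
It is given by the same data as an existential automaton.
To apply a transition $(p,\sigma,D)$, however, it assigns states of $D$ to the successors such that every state of $D$ is assigned to some successor \emph{and} every successor receives some state.
Transitions with $D=\emptyset$ are useless on structures.
If $K\in L$, we obtain a run by keeping one successor for each state of $D$.
Conversely, a run from $q_0$ on $K$ is itself a structure $W\preceq K$, and the $\mu$-automaton accepts $W$.
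So $W\in L$, and hence $K\in L$.
\end{proof}

We fix this automaton $\cA$.
Write $K\leq K'$ if every residual of $L$ that contains $K$ also contains $K'$.
This is a preorder.

\begin{lemma}[Types]\label{lem:types}
\leavevmode
\begin{itemize}
\item[a)] $K\preceq K'$ implies $\tp(K)\subseteq\tp(K')$, which in turn implies $K\leq K'$.
\item[b)] For each $q\in Q$, one can compute an $\omega$-regular language $\Lambda_q\subseteq(\Sigma\times2^Q)^\omega$ such that
\[
q\in\tp\big(\comb((\sigma_i,Z_i)_i)\big)\iff(\sigma_i,\tp(Z_i))_i\in\Lambda_q .
\]
A word remains in $\Lambda_q$ if the sets in its letters are enlarged.
\end{itemize}
\end{lemma}

\begin{proof}
A run can be transported along a simulation, which gives the first implication in a).
For the second, let $\tp(K)\subseteq\tp(K')$.
Then $K\in L$ implies $K'\in L$.
Given a run on $\Gamma\pl K$, replace each subtree at which it enters $K$ by a run on $K'$ from the same automaton state.
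The result is a run on $\Gamma\pl{K'}$.

For b), consider the alternating word automaton with states $Q$ and parity condition $\Omega$ that works as follows.
In state $p$ it reads $(\sigma,T)$, chooses a transition $(p,\sigma,D)$, and sends all states of $D\setminus T$ to the next position.
Let $\Lambda_q$ be its language from $q$.
Enlarging $T$ only removes obligations.
At the spine state $s_i$, a run of $\cA$ can be continued in a member of $Z_i$ exactly for the states in $\tp(Z_i)$, and all other states have to follow the spine.
This proves the equivalence.
\end{proof}

The condition $q\in\tp(K)$ is a regular property of $K$.
By (F1), we can compute a finite set $H$ of finite structures that contains exactly one \emph{representative} of each type that occurs.
We can also compute $\leq$ on $H$ by Lemma~\ref{lem:subst}, since $M\leq M'$ means that $\{M\}\sqsubseteq_L\{M'\}$ and that $M\in L$ implies $M'\in L$.

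\begin{lemma}[Monotonicity of Combs]\label{lem:mono}
Let $w=(\sigma_i,Z_i)_i$ and $w'=(\sigma_i,Z'_i)_i$.
Suppose that, for every $i$ and every $M\in Z_i$, there is an $M'\in Z'_i$ with $M\leq M'$.
Then $\comb(w)\leq\comb(w')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:types}, we may replace all members of the $Z_i$ and $Z'_i$ by their representatives.
For each $i$ and $M\in Z_i$, choose $g_i(M)\in Z'_i$ with $M\leq g_i(M)$.
Go through the finitely many pairs $M\leq M'$ in $H$.
For such a pair, and simultaneously for all $i$ with $g_i(M)=M'$, redirect the original edge from $s_i$ to $M$ so that it leads to $M'$.
Up to bisimilarity, this step turns $\Gamma\pl M$ into $\Gamma\pl{M'}$ for a context $\Gamma$ whose open states are these $s_i$.
Residuals of residuals are residuals, so $\Gamma\pl M\leq\Gamma\pl{M'}$.
The structure obtained after the last step is simulated by $\comb(w')$.
\end{proof}

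For $M\in H$, we define the path operator
\[
O_M=\{w\in(\Sigma\times2^H)^\omega\mid M\leq\comb(w)\}.
\]

\begin{lemma}[Checking Counter-freeness]\label{lem:cf}
The languages $O_M$ are $\omega$-regular and computable.
The property $\phi$ is counter-free iff all of them are $LTL$-definable.
In particular, counter-freeness is decidable.
\end{lemma}

\begin{proof}
Whether $w\in O_M$ depends only on the type of $\comb(w)$.
So $O_M$ is a computable Boolean combination of the preimages of the $\Lambda_q$ under the renaming $(\sigma,Z)\mapsto(\sigma,\tp(Z))$.

Membership in a residual depends only on the type, so there are finitely many residuals.
The class $\{K\mid M\leq K\}$ is the intersection of those that contain $M$.
Hence counter-freeness implies that $O_M$ is $LTL$-definable.
Conversely, for a residual $R$ and $\cK=H$, the language in the definition of counter-freeness is the union of the $O_M$ with $M\in H\cap R$.
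For any other $\cK$, it is the preimage of this union under the renaming that replaces structures by their representatives.
Decidability follows from (F2).
\end{proof}

\subsection{The characterization}

\begin{theorem}[Characterization]\label{thm:char}
Let $\phi$ be a universal regular property.
\begin{itemize}
\item[a)] It is expressible in \ECTLs{} iff it has bounded depth.
\item[b)] It is expressible in \CTLs{} iff it has bounded depth and is counter-free.
\end{itemize}
In both cases, an equivalent formula can be computed from $\phi$ and a bound on its depth.
\end{theorem}

\begin{proof}
The conditions are necessary by Theorem~\ref{thm:depth} and Lemma~\ref{lem:composition}.
For the converse, identify the letters in $\Sigma\times2^H$ with truth vectors indexed by $AP$ and $H$.
For $M\in H$ and $r\geq0$, define
\[
\chi^{-1}_M=\mathit{false},\qquad
\chi^{r}_M=\E\,O_M\Big((a)_{a\in AP},\ \big(\EX\chi^{r-1}_{M'}\big)_{M'\in H}\Big).
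\]
Thus a path $v_0v_1\dots$ spells the word $(\lambda(v_i),Z_i)_i$, where $Z_i$ is the set of all $M'\in H$ such that $\chi^{r-1}_{M'}$ holds in some successor of $v_i$.
These are \ECTLs{} formulas.
By Lemma~\ref{lem:cf}, they are \CTLs{} formulas if $\phi$ is counter-free.
We prove two statements by induction on $r$.
\begin{enumerate}
\item If $K\models\chi^r_M$, then $M\leq K$.
\item If $W\preceq K$ has depth at most $r$ and representative $M$, then $K\models\chi^r_M$.
\end{enumerate}
Both are trivial for $r=-1$, so let $r\geq0$.

For 1., let the path $v_0v_1\dots$ spell $w=(\sigma_i,Z_i)_i\in O_M$.
By induction, every member of $Z_i$ lies below some member of $\suc(K_{v_i})$ with respect to $\leq$.
Lemmas~\ref{lem:mono} and~\ref{lem:comb} give
\[
M\leq\comb(w)\leq\comb\big((\sigma_i,\suc(K_{v_i}))_i\big)\preceq K,
\]
and therefore $M\leq K$.

For 2., we may assume by Lemma~\ref{lem:comb} that $W=\comb((\sigma_i,Y_i)_i)$, where all members of the $Y_i$ have depth at most $r-1$.
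By the same lemma, $K$ has a path $v_0v_1\dots$ with labels $\sigma_i$ such that every member of $Y_i$ is simulated by a member of $\suc(K_{v_i})$.
Let $w=(\sigma_i,Z_i)_i$ be the word it spells.
By induction, $Z_i$ contains the representatives of all members of $Y_i$.
Lemma~\ref{lem:mono} yields $M\leq W\leq\comb(w)$.
So $w\in O_M$, and $K\models\chi^r_M$.

Now let $\phi$ have depth at most $r$, and put $\chi=\bigvee_{M\in H\cap L}\chi^r_M$.
If $K\models\chi$, then $K\in L$ by 1., since $L$ is a residual.
If $K\in L$, it has a counterexample of depth at most $r$, whose representative also belongs to $L$.
So $K\models\chi$ by 2.
Hence $\phi$ is equivalent to $\neg\chi$.
\end{proof}

\section{Checking bounded depth}\label{sec:check}

It remains to decide whether $\phi$ has bounded depth.
Trying the bounds one after the other does not terminate on properties like $\phi_3$.
We first describe a given bound by a game, and then remove the bound from the winning condition.

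\subsection{The cost of a counterexample}

Let $\cB$ be a nondeterministic B\"uchi automaton over $\Sigma\times2^Q$, with state set $B$, that has for each $q\in Q$ a state $b_q$ from which it accepts $\Lambda_q$.
We write its transitions as $(b,\sigma,T,b')$.
The automaton reads the spine of a counterexample, and $T$ lists the obligations that it leaves to the side edges.

\begin{definition}[Cost]
Let $K$ be a structure.
We define sets $J_r\subseteq V\times B$, starting with $J_{-1}=\emptyset$.
For $r\geq0$, an \emph{$r$-witness} for $(v,b)$ consists of a path $u_0u_1\dots$ with $u_0=v$ and an accepting run of $\cB$ from $b$ on a word $(\lambda(u_i),T_i)_i$, such that for all $i$ and all $q\in T_i$, the state $u_i$ has a successor $u'$ with $(u',b_q)\in J_{r-1}$.
Let $J_r$ be the set of pairs that have an $r$-witness.
By induction, $J_{r-1}\subseteq J_r$.
Let $\cost(v,b)$ be the least $r$ with $(v,b)\in J_r$, or $\infty$ if there is none.
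\end{definition}

\begin{lemma}[Cost and Depth]\label{lem:cost}
We have $\cost(v,b_q)\leq r$ iff there is a structure $W\preceq K_v$ of depth at most $r$ with $q\in\tp(W)$.
In particular, $K$ has a counterexample of depth at most $r$ iff $\cost(v_0,b_{q_0})\leq r$.
\end{lemma}

\begin{proof}
We use induction on $r$.
For $r=-1$, both sides are false.
Let an $r$-witness be given.
For each $i$ and $p\in T_i$, the induction hypothesis provides a structure of depth at most $r-1$ that has $p$ in its type and is simulated by a member of $\suc(K_{u_i})$.
Let $Z_i$ be the set of these structures, and let $W=\comb((\lambda(u_i),Z_i)_i)$.
By Lemma~\ref{lem:comb}, $W$ has depth at most $r$ and $W\preceq K_v$.
Since $T_i\subseteq\tp(Z_i)$, Lemma~\ref{lem:types} gives $q\in\tp(W)$.

Conversely, we may assume that $W=\comb((\sigma_i,Z_i)_i)$, with members of depth at most $r-1$.
Then $(\sigma_i,\tp(Z_i))_i\in\Lambda_q$.
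By the induction hypothesis, an accepting run on this word and the path from Lemma~\ref{lem:comb}\,b) form an $r$-witness.
\end{proof}

\subsection{A game for a given bound}

In the following game, Builder constructs a structure in $L$, together with a run of $\cA$ on it.
Selector chooses a branch and tries to show that the structure has a cheap witness.
Selector cannot be asked to choose the witness step by step, because a good choice depends on parts of the structure that have not been built yet.
We therefore let Builder announce in each round his reaction to \emph{every} transition of $\cB$, and look for the witness when the play is over.

\begin{definition}[Depth Game]
The game is played in rounds $i=0,1,\dots$\,.
Round $i$ starts in a state $q_i$ of $\cA$, beginning with the initial state $q_0$.
\begin{enumerate}
\item Builder chooses a transition $(q_i,\sigma_i,D_i)\in\Delta$.
He loses if there is none.
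He also chooses a \emph{challenge function} $f_i$, which maps every transition $e=(b,\sigma_i,T,b')$ of $\cB$ either to an element of $T$ or to the value $\mathit{pass}$.
\item Selector chooses $q_{i+1}\in D_i$.
\end{enumerate}
A play defines a weighted graph on $B\times\mathbb N$.
In round $i$, every transition $e=(b,\sigma_i,T,b')$ contributes an edge from $(b,i)$:
\begin{itemize}
\item an edge of weight $0$ to $(b',i+1)$ if $f_i(e)=\mathit{pass}$,
\item an edge of weight $1$ to $(b_q,i+1)$ if $f_i(e)=q$.
\end{itemize}
A \emph{thread} is an infinite path of edges that starts in $(b_{q_0},0)$.
It is \emph{accepting} if it visits accepting states of $\cB$ infinitely often.
Selector wins an infinite play of the game $\cG_N$ if $q_0q_1\dots$ violates $\Omega$ or if there is an accepting thread of total weight at most $N$.
\end{definition}

Both players have finitely many moves and the winning condition is $\omega$-regular, so (F3) applies.

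\begin{lemma}[Correctness of the Depth Game]\label{lem:game}
The property $\phi$ has depth at most $N$ iff Selector wins $\cG_N$.
\end{lemma}

\begin{proof}
Suppose that $\phi$ does not have depth at most $N$.
By Lemma~\ref{lem:cost}, there is a $K\in L$ with $\cost(v_0,b_{q_0})>N$.
Put
\[
c(v,b)=\min(\cost(v,b),N+1).
\]
For each state $v$ of $K$, we define a challenge function $f_v$.
Let $e=(b,\lambda(v),T,b')$ and $n=c(v,b)$.
If there is a $q\in T$ such that $c(v',b_q)\geq n-1$ for all successors $v'$ of $v$, let $f_v(e)$ be such a $q$.
Otherwise, let $f_v(e)=\mathit{pass}$.
In the second case,
\begin{equation}\label{eq:pass}
\text{for each $q\in T$, some successor $v'$ of $v$ has $\cost(v',b_q)\leq n-2$.}
\end{equation}
It follows that $c(v'',b')\geq n$ for every successor $v''$ of $v$.
Indeed, otherwise $(v'',b')$ would have an $(n-1)$-witness.
By \eqref{eq:pass}, prefixing it with $v$ and $e$ would give an $(n-1)$-witness for $(v,b)$, which contradicts $\cost(v,b)\geq n$.

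Builder now follows a run of $\cA$ from $q_0$ on $K$.
At a node labelled $(v,q)$, he plays the transition used there and the function $f_v$.
Selector's move determines the next node.
A play thus traces a path $v_0v_1\dots$ of $K$ and satisfies $\Omega$.

Assume that it has an accepting thread $(b^0,0)(b^1,1)\dots$ of weight at most $N$, and let $c_i=c(v_i,b^i)$.
Then $c_0=N+1$.
By the choice of $f_v$, the value $c_i$ does not decrease along an edge of weight $0$, and it decreases by at most one along an edge of weight $1$.
So $1\leq c_i\leq N+1$ for all $i$.
From some position $j$ on, all edges have weight $0$ and $c_i$ has a constant value $n\geq1$.
The transitions that contributed these edges form an accepting run of $\cB$, and they all satisfy \eqref{eq:pass}.
This is an $(n-1)$-witness for $(v_j,b^j)$, a contradiction.
Hence Builder wins $\cG_N$.

Conversely, suppose that Selector does not win.
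By (F3), Builder has a winning strategy.
Let $K$ be the tree of the finite plays that follow this strategy and consist of complete rounds.
Each state $v$ of $K$ is labelled with the letter that Builder plays next, and we let $f_v$ be the challenge function that he plays with it.
Since the strategy is winning, every state has a successor and every branch satisfies $\Omega$.
So the tree carries a run of $\cA$ from $q_0$, and $K\in L$.

Assume that $\cost(v_0,b_{q_0})\leq N$.
We construct a branch of $K$ together with a thread, starting with an $N$-witness.
Suppose that we are following an $r$-witness, which uses the transition $e$ in the state $v$.
If $f_v(e)=\mathit{pass}$, we take the edge of weight $0$ and continue along the witness.
If $f_v(e)=q$, then $v$ has a successor $v'$ with $(v',b_q)\in J_{r-1}$; in particular, $r\geq1$.
We move to $v'$, take the edge of weight $1$, and continue with an $(r-1)$-witness for $(v',b_q)$.
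The second case occurs at most $N$ times, and afterwards we follow one witness forever.
So the branch is a play with an accepting thread of weight at most $N$, although Builder follows a winning strategy.
This contradiction shows that $K$ has no counterexample of depth at most $N$.
\end{proof}

\subsection{Removing the bound}

The last step adapts the method of \cite{boj15} to threads with a B\"uchi condition.

\begin{definition}[Boundedness Game]
The game $\cG$ is played like $\cG_N$, except that in each round Selector also chooses a subset of the edges of that round.
These edges are \emph{kept}.
A thread is kept if all its edges are.
Selector wins an infinite play if both of the following hold:
\begin{itemize}
\item[(W1)] No kept thread has infinite weight.
\item[(W2)] If $q_0q_1\dots$ satisfies $\Omega$, then some kept thread is accepting.
\end{itemize}
\end{definition}

The edges of a round form a subset of $B\times\{0,1\}\times B$.
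A B\"uchi automaton can guess a kept thread and check that it is accepting, or that it has infinite weight.
So $\cG$ is a game on a finite graph with an $\omega$-regular winning condition.
Note that (W1) is required even of plays that violate $\Omega$.

\begin{theorem}[Checking Bounded Depth]\label{thm:bounded}
A universal regular property has bounded depth iff Selector wins $\cG$.
This is decidable, and the least bound is computable if there is one.
\end{theorem}

\begin{proof}
Let $\phi$ have depth at most $N$.
By Lemma~\ref{lem:game}, Selector has a winning strategy in $\cG_N$.
She uses it in $\cG$ to choose the states $q_{i+1}$.
Let $\dist(b,i)$ be the least weight of a path from $(b_{q_0},0)$ to $(b,i)$, or $\infty$ if there is no such path.
After Builder's move in round $i$, these values are known up to level $i+1$.
Selector keeps an edge of weight $x$ from $(b,i)$ to $(b',i+1)$ iff
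\[
\dist(b,i)+x=\dist(b',i+1)\leq N .
\]
Every kept thread then has weight at most $N$, so (W1) holds.
If the play satisfies $\Omega$, there is an accepting thread of weight at most $N$.
Take one of least weight.
Each of its prefixes is a lightest path to its endpoint, since replacing it by a lighter path would give a lighter accepting thread.
So this thread is kept, and (W2) holds.

Conversely, let Selector win $\cG$.
By (F3), she has a winning strategy with a finite number $m$ of memory states.
Put $N=m\cdot|Q|\cdot|B|$.
Assume that some play following this strategy has a kept thread of weight greater than $N$.
Then the thread takes edges of weight $1$ in two rounds $i<j$ that start with the same memory state, the same state of $\cA$ and the same state of $\cB$ on the thread.
Let Builder play as before up to round $j-1$, and then repeat his moves of rounds $i,\dots,j-1$ forever.
Selector repeats her answers.
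The resulting play has a kept thread of infinite weight, which contradicts (W1).
So all kept threads have weight at most $N$.
By (W2), the same strategy wins $\cG_N$, and $\phi$ has depth at most $N$ by Lemma~\ref{lem:game}.

The game $\cG$ can be solved by (F3).
The least bound is found by solving $\cG_0,\dots,\cG_N$.
\end{proof}

\begin{theorem}[Deciding Expressibility]\label{thm:main}
Given a $\mu$-calculus formula that defines a universal or an existential property, it is decidable whether it is equivalent to a \CTLs{} formula, and whether it is equivalent to an \ECTLs{} formula.
If so, such a formula can be computed.
\end{theorem}

\begin{proof}
By negating the formula if necessary, we may assume that it is universal; Lemma~\ref{lem:test} tells us whether to do so.
The conditions of Theorem~\ref{thm:char} are decidable by Theorem~\ref{thm:bounded} and Lemma~\ref{lem:cf}.
Theorem~\ref{thm:bounded} also supplies the bound needed for constructing the formula.
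\end{proof}

The nesting of the computed formula is close to optimal.
Let $r$ be the least bound on the depth of $\phi$.
Every equivalent \ECTLs{} formula has nesting at least $r$ by Theorem~\ref{thm:depth}.
Ours has nesting at most $2r+1$, once $\EX\mathit{false}$ is replaced by $\mathit{false}$.

\section{Extension to Boolean combinations}\label{sec:ext}

A specification often combines universal and existential requirements.
Testing its parts separately does not decide expressibility, because a Boolean combination can be in \CTLs{} although its parts are not.
We therefore compute a decomposition from the property itself.

\begin{theorem}[Properties Invariant under Simulation Equivalence]\label{thm:boolean}
\leavevmode
\begin{itemize}
\item[a)] A regular property is invariant under simulation equivalence iff it is a Boolean combination of universal regular properties.
This is decidable.
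\item[b)] For such a property, expressibility in \CTLs{} and in \ECTLs{} are decidable, and an equivalent formula can be computed if there is one.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L$ now be any regular property.
For nonempty sets of structures, write $Y\equiv Z$ if $Y\sqsubseteq_L Z$ and $Z\sqsubseteq_L Y$.
This equivalence is compatible with union: $Y\equiv Y'$ implies $Z\cup Y\equiv Z\cup Y'$.
The reason is that attaching $Z$ to a context, while leaving its open states open, gives another context.

Take $P_1,\dots,P_m$ from Lemma~\ref{lem:subst}.
For each satisfiable combination of truth values of $\EX P_1,\dots,\EX P_m$, compute a finite model $M$.
Let $\mathcal Z$ be the finite collection of the sets $\suc(M)$ obtained in this way.
For every structure $K$, there is then a $Z\in\mathcal Z$ with $Z\equiv\suc(K)$.
For $Z\in\mathcal Z$, put
\[
L_Z=\{K\mid Z\cup\suc(K)\equiv\suc(K)\}.
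\]
Membership in $L_Z$ depends only on the truth values of the $\EX P_i$, and it is decidable for the chosen finite models.
So $L_Z$ is regular and computable.
We establish three facts.

\emph{1.\ The property $L$ is a computable Boolean combination of the $L_Z$ and the atomic propositions.}
Let $K$ and $K'$ have the same initial label and belong to the same classes $L_Z$.
Choose $Z\in\mathcal Z$ with $Z\equiv\suc(K)$.
Then $K\in L_Z$, hence $K'\in L_Z$, and so $\suc(K)\cup\suc(K')\equiv\suc(K')$.
By symmetry, $\suc(K)\equiv\suc(K')$.
Let $\Gamma$ consist of one open state with the common initial label and no edges.
Then $K$ is bisimilar to $\Gamma\pl{\suc(K)}$, and $K'$ to $\Gamma\pl{\suc(K')}$.
So $K$ and $K'$ agree on $L$.
The Boolean combination can be found by satisfiability tests.

\emph{2.\ If $L$ is invariant under simulation equivalence, then every $L_Z$ is existential.}
Let $K\in L_Z$ and $K\preceq K'$, and put $Y=\suc(K)$ and $Y'=\suc(K')$.
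Every member of $Y$ is simulated by a member of $Y'$.
So $\Gamma\pl{Y\cup Y'}$ and $\Gamma\pl{Y'}$ simulate each other for every context $\Gamma$, and $Y\cup Y'\equiv Y'$.
Therefore
\[
Z\cup Y'\equiv Z\cup Y\cup Y'\equiv Y\cup Y'\equiv Y',
\]
which means $K'\in L_Z$.

\emph{3.\ If $L$ is expressible in \CTLs{} or in \ECTLs, then every $L_Z$ is expressible in the same logic.}
Let $\psi$ define $L$.
By Lemma~\ref{lem:composition}\,a), the $\equiv$-class of $\suc(K)$ is determined by the truth values in $K$ of the finitely many formulas $\EX\theta$ with $\theta\in\cl(\psi)$.
This class determines whether $K\in L_Z$.
So $L_Z$ is a Boolean combination of these formulas.

Atomic propositions are universal, and Boolean combinations of universal properties are invariant under simulation equivalence.
By 1.\ and 2., $L$ is therefore invariant iff all $L_Z$ are existential, and in that case it is such a Boolean combination.
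Lemma~\ref{lem:test} decides this, which proves a).
By 1.\ and 3., $L$ is expressible in one of the two logics iff all $L_Z$ are.
For invariant $L$, Theorem~\ref{thm:main} decides this and provides the formulas, which proves b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The $\mu$-calculus properties that carry over from deadlock-preserving skeletons are exactly the universal ones.
We showed that one can decide which of them, and which of their Boolean combinations, belong to \CTLs.
For a universal property, the answer depends on two features: how deeply its counterexamples must branch, and whether it counts along paths.

Our procedure stacks several exponential constructions, and we have not determined the exact complexity of the problem.
A further question is approximation.
When a universal property is not in \CTLs, one may still look for a stronger universal \CTLs{} property that holds on a given regular class of skeletons.
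This is a separation problem, which the present results do not solve.

\end{document}
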